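# A Short Proof of the Overlap Formula for Spectral Initialization with Correlated Sensing Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousseyroux and Potters described the performance of spectral initialization in noiseless phase retrieval, for Gaussian sensing vectors with a Wishart covariance, by a long parametric system. We give a short and rigorous proof of their theorem, without free probability or message passing. For the weight $1-1/y$, the two integrals in their system reduce to one. As a result, the top eigenvalue tends to the aspect ratio $q$, and the system collapses to a single equation. The proof consists of one leave-one-out computation and one application of Gordon's inequality. It applies to general covariances $C$, and it also proves their conjecture that the threshold is $2\tau(C^2)$.

## I. Introduction

A light detector records the intensity of a wave and loses its phase. Phase retrieval asks for the signal behind such records. In the real noiseless model, a unit vector $x\in\mathbb R^N$ is observed through the squares of

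$$d_k=\langle a_k,x\rangle,\qquad k=1,\dots,T.$$

Iterative algorithms for this problem [2], [3] need a starting point correlated with $x$. The usual choice is a unit eigenvector $y$ for the largest eigenvalue of

$$M=\frac1T\sum_{k=1}^T f_k\,a_ka_k^\top,\qquad f_k=f(d_k^2).$$

Its quality is measured by the overlap $\langle x,y\rangle^2$, in the limit $N,T\to\infty$ with $N/T\to q\in(0,\infty)$.

For isotropic Gaussian vectors, the overlap and its phase transition were determined in [4], [5]. The best weight was identified in [6]. It is

$$f(d^2)=1-\frac1{d^2},$$

and we use it throughout.

Bousseyroux and Potters [1] took independent vectors $a_k\sim\mathcal N(0,C)$. Their main theorem gives the overlap when $C$ is a Wishart matrix. Their derivation uses a block decomposition, a rank-two perturbation, subordination, $S$-transforms and an independence property of Wishart matrices. It assumes that certain quantities are self-averaging, and that the outlier it finds is the top eigenvalue.

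The closest rigorous work is that of Zhang, Ji, Venkataramanan and Mondelli, on correlated Gaussian designs [7] and orthogonally invariant designs [8]. They treat general channels, through long arguments that combine approximate message passing with an analysis of the spectral edge. A resolvent treatment of isotropic multi-index models appears in [9]. These three papers require bounded weights, whereas our $f_k$ is not even integrable.

Our proof is short for two reasons. First, averaging the resolvent over one sample replaces $M$ by a rank-one perturbation of a multiple of $C$. For this particular $f$, the resulting pole is exactly at $q$. Second, once the pole is known, there is no need to locate the spectral edge. It is enough to show that the second eigenvalue stays below $q$, and this comes down to the sign of one derivative.

Several ingredients are borrowed. The leave-one-out method is classical [10], and Liao and Mahoney [11] applied it to data-dependent weights with a general covariance. Removing the signal direction by interlacing follows [4]. Gordon's inequality [12] is a familiar way to bound extreme eigenvalues [13], [14], including those of weighted Hessians [15]. That the top eigenvalue is pinned at an explicit value was predicted in [16], and proved for a class of bounded weights in [8]. The threshold agrees with the one predicted for efficient algorithms in [17], and with the one obtained by optimizing over bounded weights in [7].

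Section II states the results and Section III proves them. Appendix A recalls the classical facts that we quote, and Appendix B proves two elementary lemmas.

**Conventions.** We write $\tau=\frac1N\operatorname{Tr}$, and $\mathbb C^+$ for the upper half-plane. The eigenvalues of $M$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $y=y_1,y_2,\dots$. For matrices, $o(1)$ refers to the operator norm. "With high probability" means with probability tending to one.

## II. Main Results

### A. One integral instead of two

Let $d$ be a standard normal variable and write $f=f(d^2)$. For $Z\in\mathbb C\setminus(-\infty,1)$, the integrals of [1] are

$$I_1(Z)=\mathbb E\frac{d^2f^2}{Z-f}=\mathbb E\frac{(d^2-1)^2}{1+(Z-1)d^2},\qquad I_2(Z)=\mathbb E\frac{f}{Z-f}.$$

Introduce the effective weight

$$F_Z(d)=\frac{Zf}{Z-f}=\frac{Z(d^2-1)}{Z+(Z-1)(d^2-1)}.$$

The first identity below is immediate. The second follows from it, because $[Z+(Z-1)(d^2-1)]F_Z$ has mean zero:

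$$\mathbb E[(d^2-1)F_Z]=ZI_1,\qquad \kappa(Z):=-\mathbb EF_Z=-ZI_2=(Z-1)I_1.\tag{1}$$

The function $\kappa$ is analytic off $(-\infty,1]$ and positive for $Z>1$. It vanishes at $1$, with right derivative $I_1(1)=2$. It maps $\mathbb C^+$ into $\mathbb C^+$, since $F_Z=f+f^2/(Z-f)$.

### B. The overlap for a general covariance

We make the following assumption on the deterministic sequence $(C,x)$. The matrix $C$ may be singular.

**(H)** The norms $\|C\|$ are bounded. There is a probability measure $\mu$ of mean $1$ such that, for every continuous $\varphi$, both $\tau(\varphi(C))$ and $x^\top\varphi(C)x$ tend to $\int\varphi\,d\mu$.

Set

$$q_c=2\int c^2\,\mu(dc),\qquad \Phi(z,Z)=qZ\int\frac{c\,\mu(dc)}{z+\kappa(Z)c}.$$

**Theorem II.1.** *Assume (H) and $q<q_c$. The equation*

$$\Phi(q,Z)=1\tag{2}$$

*has exactly one solution $Z>1$. In probability,*

$$\lambda_1\to q,\qquad \langle x,y\rangle^2\to\rho:=\frac{\kappa(Z)}{qZ}>0.$$

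The overlap is bounded, so its expectation also tends to $\rho$.

For example, let $C$ be a multiple of a Haar-distributed projector, with eigenvalues $0$ and $\alpha$ and with $\tau(C)=1$. Then $q=\alpha I_1(Z)$ and $\rho=(1-1/Z)/\alpha$. This recovers the projector model of [1], and for $\alpha=1$ the isotropic curve.

### C. The overlap for a Wishart matrix

Here is the main theorem of [1] (Theorem II.5 there), together with a shorter form of its conclusion.

**Theorem II.2.** *Let $C$ be a white Wishart matrix of parameter $p$, so that $\tau(C)\to1$ and $\tau(C^2)\to1+p$. For $Z>1$, evaluate $I_1,I_2$ and their derivatives at $Z$, and define*

$$
\begin{aligned}
&B=(1+p)(ZI_2-I_1),\qquad C_0=pZI_2^2-pI_1I_2,\\
&q=\frac{-B+\sqrt{B^2-4ZC_0}}{2Z},\qquad \lambda=I_1\Big[1+p\Big(1+\frac{I_2}q\Big)\Big],\\
&Z'=\frac{1/(1+pI_2/q)}{q+I_2+ZI_2'+\dfrac{p\lambda I_2'}{q(1+pI_2/q)^2}},\\
&U=I_1,\qquad V=\frac p\lambda\Big(1+\frac{I_2}q\Big),\\
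&U'=Z'I_1',\qquad V'=-\frac p{\lambda^2}\Big(1+\frac{I_2}q\Big)+\frac{pZ'I_2'}{\lambda q},\\
&h'=\frac{U'}{1-UV}+\frac{U(U'V+UV')}{(1-UV)^2},\qquad \rho=\frac1{1-h'}.
\end{aligned}\tag{3}
$$

*If $N/T\to q$, then $\lambda_1\to\lambda$ in probability, and $\langle x,y\rangle^2\to\rho$ in probability and in expectation. The map $Z\mapsto q$ is a bijection from $(1,\infty)$ onto $(0,2(1+p))$. Moreover $\lambda=q$, and*

$$q=(1+p-p\rho)\;I_1\!\left(\frac1{(1-\rho)(1-p\rho)}\right).\tag{4}$$

### D. At and beyond the phase transition

At the endpoint $Z=1$, the system (3) degenerates to $q=2(1+p)$ and $\rho=0$. The next theorem covers this endpoint and every larger $q$.

**Theorem II.3.** *Assume (H) and $q\ge q_c$. Then $\langle x,y\rangle^2\to0$ in probability.*

Under (H), the threshold is therefore $\lim 2\tau(C^2)$, as conjectured in [1].

## III. Proof of Results

### A. Proof of Theorem II.1

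Put $b=Cx$ and $G=(z-M)^{-1}$. The functions $x^\top Gx$ and $\frac1T\operatorname{Tr}CG$ are the Stieltjes transforms of

$$\nu_N=\sum_j\langle x,y_j\rangle^2\delta_{\lambda_j},\qquad \sigma_N=\frac1T\sum_j\langle y_j,Cy_j\rangle\,\delta_{\lambda_j}.$$

It suffices to prove the theorem along a further subsequence of any subsequence. We may therefore assume that $\mathbb E\nu_N$ and $\mathbb E\sigma_N$ converge vaguely to finite measures $\nu$ and $\sigma$. Write

$$\gamma(z)=\int\frac{\nu(dt)}{z-t},\qquad \frac1{Z(z)}=\int\frac{\sigma(dt)}{z-t}.$$

Step 1 shows in particular that $\sigma\neq0$. The hypothesis $q<q_c$ is not used before Step 4.

**Step 1: averaging the resolvent.** *The measures $\nu_N$ and $\sigma_N$ converge vaguely in probability to $\nu$ and $\sigma$. For $z\in\mathbb C^+$ and $Z=Z(z)$,*

$$\Phi(z,Z)=1,\qquad z\gamma(z)=1+\frac{\kappa(Z)}{Z\,(z-q)}.\tag{5}$$

Fix $z\in\mathbb C^+$. Let $a=a_1$, and let $G_1$ be the resolvent of $M_1=M-f_1aa^\top/T$. Set

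$$Q=\frac1Ta^\top G_1a,\qquad s=\mathbb EQ,\qquad \phi=\frac{f_1}{1-f_1Q}.$$

The Sherman–Morrison formula gives

$$G-G_1=\frac\phi T\,G_1aa^\top G_1,\qquad f_1Ga=\phi\,G_1a.\tag{6}$$

By Lemma B.1, $1/|\operatorname{Im}Q|$ has bounded moments. So does $\phi$, since $|\phi|\le1/|\operatorname{Im}Q|$. As $\operatorname{Im}Q<0$, Jensen's inequality also keeps $\operatorname{Im}s$ away from zero.

By (6), $\operatorname{Tr}A(G-G_1)$ is $O(1/T)$ in $L^2$, uniformly over deterministic matrices $A$ of bounded trace norm. Hence $\mathbb EG_1=\mathbb EG+o(1)$ and $s\to1/Z$, with $Z\in\mathbb C^+$. The Efron–Stein inequality then gives $\operatorname{Var}\operatorname{Tr}AG=O(1/T)$. Taking $A=xx^\top$ and $A=C/T$ proves convergence in probability of the two transforms, and thus of the two measures.

Given $G_1$, the variable $Q$ has mean $\frac1T\operatorname{Tr}CG_1$ and variance $O(1/T)$. Therefore $\mathbb E|Q-s|^2=O(1/T)$. The variable $F=f_1/(1-f_1s)=F_{1/s}(d_1)$ is bounded by $1/|\operatorname{Im}s|$, and $\phi-F=\phi F\,(Q-s)$. Exchangeability, (6), Hölder's inequality and independence now give

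$$z\,\mathbb EG-1=\mathbb E[GM]=\mathbb E[\phi\,G_1aa^\top]=\mathbb E[G]\;\mathbb E[Faa^\top]+o(1).$$

Let $v_N=x^\top Cx$, which tends to $1$. The Gaussian vector $a-d_1b/v_N$ is independent of $d_1$ and has covariance $C-bb^\top/v_N$. By (1) and dominated convergence, $\mathbb E[Faa^\top]=-\kappa C+ZI_1bb^\top+o(1)$. With $\bar G=\mathbb EG$, we have shown that

$$\bar G\,\big(z+\kappa C-ZI_1bb^\top\big)=1+o(1).\tag{7}$$

The matrix $R=(z+\kappa C)^{-1}$ is bounded because $\operatorname{Im}\kappa>0$. Put $r_j=\int c^j(z+\kappa c)^{-1}\mu(dc)$. Multiplying (7) on the right by $RC/T$ and taking the trace gives $1/Z=qr_1$. This is the first half of (5).

Next, placing (7) between $x^\top$ and $Rb$ gives

$$(1-ZI_1r_2)\,x^\top\bar Gb\to r_1.$$

Since $\kappa=(Z-1)I_1$ and $\kappa r_2=1-zr_1$, the coefficient simplifies:

$$(Z-1)(1-ZI_1r_2)=Z-1-Z(1-zr_1)=\frac{z-q}q.$$

Hence $x^\top\bar Gb\to(Z-1)/(Z(z-q))$. Finally, placing (7) between $x^\top$ and $x$ gives $z\,x^\top\bar Gx-I_1\,x^\top\bar Gb\to1$. This is the second half of (5).

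**Step 2: the second eigenvalue.** *If $z>0$, $Z>1$ and $\Phi(z,Z)<1$, then $\lambda_2\le z$ with high probability.*

By the Courant–Fischer theorem, $\lambda_2$ is at most the maximum of $v^\top Mv$ over unit vectors $v\perp b$. For such $v$, the variables $\langle a_k,v\rangle$ are independent of the $d_k$. So $T\lambda_2$ is stochastically dominated by

$$\Lambda=\max_{\|v\|=1}\sum_kf_k(Ww)_k^2=\max_{\|v\|=1,\;u_+}\ \min_{u_-}\Big\{2u^\top Ww-\sum_k\frac{u_k^2}{f_k}\Big\}.$$

Here $w=C^{1/2}v$, and $W$ is a standard Gaussian $T\times N$ matrix independent of the $d_k$. The vector $u\in\mathbb R^T$ is split into $u_+$ and $u_-$ according to the sign of $f_k$.

Condition on the $d_k$. Take independent standard Gaussian $g_0\in\mathbb R$, $g\in\mathbb R^T$ and $e\in\mathbb R^N$, and set

$$X=u^\top Ww+g_0\|u\|\|w\|,\qquad Y=\|w\|\langle g,u\rangle+\|u\|\langle e,w\rangle.$$

At two points $(u,v)$ and $(\tilde u,\tilde v)$, the covariance of $X$ exceeds that of $Y$ by

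$$\big(\|u\|\|\tilde u\|-\langle u,\tilde u\rangle\big)\big(\|w\|\|\tilde w\|-\langle w,\tilde w\rangle\big).$$

This is nonnegative, and it vanishes when $v=\tilde v$. So Gordon's inequality applies, with outer index $(v,u_+)$ and inner index $u_-$.

On the event $g_0\ge0$ we have $u^\top Ww\le X$. On the other side, $2\|u\|\langle e,w\rangle\le\|u\|^2/Z+Z\langle e,w\rangle^2$ gives

$$2Y-\sum_k\frac{u_k^2}{f_k}\le Z\langle e,w\rangle^2+\sum_k\Big(2\|w\|g_ku_k-\frac{u_k^2}{F_Z(d_k)}\Big).$$

Because $f_k<1<Z$, the weight $F_Z(d_k)$ has the sign of $f_k$. The max-min of the last sum over $u$ is therefore $-T\hat\kappa\|w\|^2$, where $\hat\kappa=-\frac1T\sum_kF_Z(d_k)g_k^2$. With $\xi=C^{1/2}e/\sqrt T$, we obtain

$$\mathbb P(\Lambda>Tz)\le2\,\mathbb P\big(\lambda_{\max}(Z\xi\xi^\top-\hat\kappa C)>z\big).\tag{8}$$

To have compact index sets, first restrict $u$ to $[-\ell,\ell]^T$ and then let $\ell\to\infty$. For each sample, both separable max-min problems reach their unrestricted values at a finite $\ell$.

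As $F_Z$ is bounded, $\hat\kappa\to\kappa(Z)>0$ in probability. Since $\xi$ is independent of $\hat\kappa$,

$$Z\,\xi^\top(z+\hat\kappa C)^{-1}\xi\to\Phi(z,Z)<1$$

in probability. So $Z\xi\xi^\top\preceq z+\hat\kappa C$ with high probability, and the right side of (8) tends to zero.

**Step 3: reaching the real axis.** *Suppose that $z_1>0$, $Z_1>1$ and $\Phi(z_1,Z_1)<1$. Then on $(z_1,\infty)$ the measure $\sigma$ vanishes, the function $Z(z)$ is analytic and larger than $Z_1$, and (5) holds, the second identity for $z\neq q$.*

One eigenvalue contributes at most $\|C\|/T$ to $\sigma_N$, so Step 2 shows that $\sigma$ vanishes on this interval. Hence $Z(z)$ is real and analytic there, and it tends to $+\infty$ with $z$. By continuity, (5) holds wherever $Z(z)>1$. The value $Z_1$ is never taken, because $\Phi(z,Z_1)\le\Phi(z_1,Z_1)<1$. So $Z(z)>Z_1$ throughout.

**Step 4: conclusion.** Let $q<q_c$. By Lemma B.2 and continuity, there are $Z_1>1$ and $z_1\in(0,q)$ with $\Phi(z_1,Z_1)<1$. By Step 3, $Z(q)>1$ solves (2). By Lemma B.2, it is the only such solution.

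By (5), $\gamma$ is real and analytic on $(z_1,\infty)$, apart from a simple pole at $q$ with residue $\rho=\kappa/(qZ)>0$. Stieltjes inversion shows that $\nu$ equals $\rho\,\delta_q$ on this interval. For $0<\varepsilon<q-z_1$, Step 2 gives, with high probability,

$$\langle x,y\rangle^2\,\mathbf 1\{|\lambda_1-q|\le\varepsilon\}=\nu_N([q-\varepsilon,q+\varepsilon]).$$

The right side tends to $\rho>0$ in probability. Both limits in the theorem follow. ∎

### B. Proof of Theorem II.2

Only algebra remains. Assumption (H) holds almost surely, with $\mu$ the Marchenko–Pastur law and $q_c=2(1+p)$ (Appendix A). We condition on $C$.

For fixed $Z>1$, the left side of (2) is $Z\int qc\,(q+\kappa c)^{-1}\mu(dc)$. It increases from $0$ to $Z$ as $q$ runs over $(0,\infty)$. So exactly one $q$ solves (2), and $q<q_c$ by Lemma B.2. Together with Theorem II.1, this shows that (2) defines a bijection between $Z\in(1,\infty)$ and $q\in(0,q_c)$. We check that the values in Theorem II.1 are those of (3).

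For real $z$ near $q$, evaluate $I_1,I_2,\kappa$ at $Z=Z(z)$, and put

$$U=I_1,\qquad \varrho=\kappa r_1=\frac\kappa{qZ}=-\frac{I_2}q,\qquad \omega=1+p-p\varrho.$$

At $z=q$ we have $\varrho=\rho$. The Marchenko–Pastur equation (11), at $\zeta=-z/\kappa$, reads $zr_1=(1-\varrho)(1-p\varrho)=1-\varrho\omega$. Multiplying by $qZ=1/r_1$ gives

$$z=Z(q+I_2)\Big(1+\frac{pI_2}q\Big)=qZ-(Z-1)U\omega,\tag{9}$$

and hence

$$(Z-1)(z-U\omega)=Z(z-q).\tag{10}$$

Take $z=q$. Equation (10) says that $q=U\omega$, which is the expression for $\lambda$ in (3). Equation (9) says that $Z(1-\rho)(1-p\rho)=1$. These two facts give (4). They also give

$$Z(q+I_2)(q+pI_2)-I_1\big((1+p)q+pI_2\big)=0,$$

that is, $Zq^2+Bq+C_0=0$. This polynomial takes the negative value $I_1I_2$ at $-I_2$. Moreover $q>-I_2$, since $\rho=\int\kappa c\,(q+\kappa c)^{-1}\mu(dc)<1$. So $q$ is the larger root, as in (3).

Finally, let $V=(\omega-1)/z$ and $h=U/(1-UV)$. At $z=q$ we have $1-UV=U/q>0$, so $h$ is analytic there. By (5) and (10),

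$$\gamma(z)=\frac1z\Big(1+\frac U{z-U\omega}\Big)=\frac{1-UV}{z-U\omega}=\frac1{z-h(z)}.$$

The residue at $q$ is therefore $\rho=1/(1-h'(q))$. Differentiating the first equality of (9) in $z$ gives the expression for $Z'$ in (3). The expressions for $U'$, $V'$ and $h'$ follow from the chain rule. ∎

### C. Proof of Theorem II.3

For every $z_1>q$ we have $\Phi(z_1,1)=q/z_1<1$, so Step 3 applies with some $Z_1>1$. Hence $\sigma$ and $\nu$ vanish on $(q,\infty)$, and (5) holds there with $Z(z)>1$. As $z\downarrow q$, the function $Z(z)$ decreases to a solution of (2). By Lemma B.2 this solution is $1$. Therefore

$$\nu([q,\infty))=\nu(\{q\})=\lim_{z\downarrow q}(z-q)\gamma(z)=\frac{\kappa(1)}q=0.$$

We claim that $q$ lies in the support of $\sigma$. Otherwise $Z(z)$ is analytic and strictly increasing near $q$, so $Z(z_0)\in(0,1)$ for some $z_0\in(0,q)$ close to $q$. Now

$$\kappa(Z)=Z-Z^2\,\mathbb E\frac1{Z-f},$$

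and $f$ has a smooth positive density on $(0,1)$. As $\eta\downarrow0$, the Sokhotski–Plemelj formula shows that $\kappa(Z(z_0+i\eta))$ has a finite limit with positive imaginary part. Then $\Phi(z_0+i\eta,Z(z_0+i\eta))$ has a non-real limit, which contradicts (5).

It follows that, for each $\varepsilon>0$, we have $\lambda_1\ge q-\varepsilon$ with high probability. Since $M\preceq\frac1T\sum_ka_ka_k^\top$, there is also a constant $K$ such that $\lambda_1\le K$ with high probability. On these events,

$$\langle x,y\rangle^2\le\nu_N([q-\varepsilon,K])\le\nu([q-\varepsilon,K])+o_{\mathbb P}(1).$$

Letting $\varepsilon\downarrow0$ completes the proof. ∎

## Appendix A. Reminder on Classical Tools

*Gordon's inequality* [12]. Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian arrays such that $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. For all real $\psi_{ij}$ and $t$,

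$$\mathbb P\big(\max_i\min_j(X_{ij}-\psi_{ij})>t\big)\le\mathbb P\big(\max_i\min_j(Y_{ij}-\psi_{ij})>t\big).$$

This is the usual min-max statement applied to $-X$ and $-Y$. By taking finite nets, it extends to continuous $X,Y,\psi$ on a product of compact sets.

*The Efron–Stein inequality* [18]. Let $X$ be a function of independent variables $a_1,\dots,a_T$, and let $X_k$ be a function of all of them except $a_k$. Then $\operatorname{Var}X\le\sum_k\mathbb E|X-X_k|^2$.

*Gaussian bounds.* Let $a\sim\mathcal N(0,C)$, and let $A$ be a deterministic matrix. The form $a^\top Aa$ has mean $\operatorname{Tr}CA$ and variance at most $2N\|C\|^2\|A\|^2$. By the singular value decomposition, its $L^r$ norm is at most $K_r\|C\|$ times the trace norm of $A$. If $\|C\|$ and $N/T$ are bounded, the norm of $S=\frac1T\sum_ka_ka_k^\top$ has bounded moments of every order, and it stays below a constant except with exponentially small probability [13].

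*Wishart matrices.* A white Wishart matrix of parameter $p$ is $C=\frac1nHH^\top$, where $H$ is a standard Gaussian $N\times n$ matrix and $N/n\to p$. Almost surely, its norm is bounded and its spectral distribution tends to the Marchenko–Pastur law $\mu$ [19]. This law has mean $1$ and second moment $1+p$. For $\zeta<0$, the function $\mathfrak t=\int c\,(\zeta-c)^{-1}\mu(dc)$ satisfies

$$\zeta\,\mathfrak t=(1+\mathfrak t)(1+p\,\mathfrak t).\tag{11}$$

Rotational invariance and concentration on the sphere give $x^\top\varphi(C)x-\tau(\varphi(C))\to0$ almost surely. So (H) holds almost surely, for every $p>0$.

## Appendix B. Two Useful Lemmas

The first lemma is the only place where the unboundedness of $f$ needs attention.

**Lemma B.1.** *Assume (H) and fix $z\in\mathbb C^+$. In the notation of Step 1, $\limsup_N\mathbb E|\operatorname{Im}Q|^{-r}<\infty$ for every $r>0$.*

*Proof.* We have $\operatorname{Im}Q=-\operatorname{Im}z\,\|G_1a\|^2/T$, so we need a lower bound on $\|G_1a\|$.

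Since $\mu$ has mean $1$, there is an $\varepsilon\in(0,\frac12)$ such that, for large $T$, the matrix $C$ has at least $2m$ eigenvalues above $\frac12$, where $m=\lfloor\varepsilon T\rfloor$. Among $a_2,\dots,a_T$, select the $m$ vectors with the largest $|f_k|$. Let $L$ be the smallest of these $m$ values, and let $\Pi$ be the orthogonal projector onto the complement of their span. Then $\|\Pi M_1\|\le L\|S\|$, and so

$$\|\Pi a\|=\|\Pi(z-M_1)G_1a\|\le\big(|z|+L\|S\|\big)\|G_1a\|.$$

For $t>1$ we have $\mathbb P(|f_k|>t)\le K/\sqrt t$, with $K$ a constant. Hence $\mathbb P(L>t)\le2^T(K/\sqrt t)^m$, and every moment of $L$ stays bounded as $T\to\infty$.

The projector $\Pi$ is independent of $a$. By interlacing, $\Pi C\Pi$ has at least $m$ eigenvalues above $\frac12$. So $\|\Pi a\|^2$ stochastically dominates $\chi^2_m/2$, and every moment of $T/\|\Pi a\|^2$ stays bounded too. Hölder's inequality finishes the proof. ∎

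**Lemma B.2.** *Equation (2) has at most one solution $Z>1$, and it has none if $q\ge q_c$. If $q<q_c$, then $\Phi(q,Z)<1$ for all $Z>1$ close enough to $1$.*

*Proof.* Write $\Phi(q,Z)=Z/J(Z)$, where $J(Z)$ is the harmonic mean of $1+\kappa(Z)c/q$ under the probability measure $c\,\mu(dc)$. The harmonic mean is concave, so $J$ is a concave and strictly increasing function of $\kappa$. By (1),

$$\kappa(Z)=\mathbb E\Big[(d^2-1)^2\,\frac{Z-1}{1+(Z-1)d^2}\Big],$$

which is strictly concave on $[1,\infty)$. So $J(Z)-Z$ is strictly concave. It vanishes at $Z=1$, where its right derivative is $q_c/q-1$. The three statements follow. ∎

## References

[1] P. Bousseyroux and M. Potters, "Spectral initialization for high-dimensional phase retrieval with biased spatial directions," arXiv:2403.15548, 2024.

[2] P. Netrapalli, P. Jain and S. Sanghavi, "Phase retrieval using alternating minimization," *NeurIPS*, 2013.

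[3] E. J. Candès, X. Li and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: theory and algorithms," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] Y. M. Lu and G. Li, "Phase transitions of spectral initialization for high-dimensional non-convex estimation," *Inf. Inference*, vol. 9, 2020.

[5] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, pp. 703–773, 2019.

[6] W. Luo, W. Alghamdi and Y. M. Lu, "Optimal spectral initialization for signal recovery with applications to phase retrieval," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[7] Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli, "Spectral estimators for structured generalized linear models via approximate message passing," *Math. Stat. Learn.*, vol. 8, pp. 193–304, 2025.

[8] Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli, "Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing," arXiv:2602.09240, 2026.

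[9] F. Krzakala, P. Mergny and V. Piccolo, "Spectral phase transitions in Gaussian multi-index models," arXiv:2608.12183, 2026.

[10] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[11] Z. Liao and M. W. Mahoney, "Hessian eigenspectra of more realistic nonlinear models," arXiv:2103.01519, 2021.

[12] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, pp. 265–289, 1985.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[14] Q. Han, "Exact bounds for some quadratic empirical processes with applications," arXiv:2207.13594, 2022.

[15] "A frozen Gaussian comparison for high-dimensional training dynamics," arXiv:2612.20275, 2026, Lemma 8.2.

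[16] A. Maillard, F. Krzakala, Y. M. Lu and L. Zdeborová, "Construction of optimal spectral methods in phase retrieval," *Proc. Mach. Learn. Res.*, vol. 145, pp. 693–720, 2022.

[17] A. Maillard, B. Loureiro, F. Krzakala and L. Zdeborová, "Phase retrieval in high dimensions: statistical and computational phase transitions," *NeurIPS*, 2020.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.
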